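\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[ruled]{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\hfill$\Box$\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\hG}{\hat{G}}

\begin{document}

\title{A short proof of the convergence rates of the stochastic alternating algorithm for bi-objective optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liu and Vicente showed that alternating stochastic gradient steps between two smooth and strongly convex functions minimizes a weighted sum of them at the rate $\mathcal{O}(1/T)$. We give a short proof of their theorem, with a smaller constant. One tangent inequality replaces both their aggregation of steps by the Intermediate Value Theorem and their comparison of gradients at different points. The proof makes no use of smoothness, so it also gives their rates in the non-smooth and convex cases. Since the algorithm evaluates gradients at infeasible points, we also clarify what has to be assumed there.
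\end{abstract}

\section{Introduction}

When two objectives compete, one looks for Pareto optimal solutions, at which neither objective can be improved without worsening the other. We consider the problem
\[
\min~F(x)=(f^a(x),f^b(x))^\top,\quad x\in\X,
\]
where $\X\subset\mathbb{R}^d$ is nonempty, compact, and convex, and the continuous functions $f^a,f^b:\mathbb{R}^d\to\mathbb{R}$ are accessed through unbiased estimators $g^i(x,\xi)$, $i\in\{a,b\}$, of their gradients or subgradients.

An iteration of the stochastic alternating algorithm (SA2GD) of Liu and Vicente~\cite{LV} takes $n_a$ steps on $f^a$, then $n_b$ steps on $f^b$, and then projects onto $\X$. Let $n=n_a+n_b$, and let $x_*$ be a minimizer in $\X$ of the weighted sum
\[
S(x)\;=\;\frac{n_a}{n}f^a(x)+\frac{n_b}{n}f^b(x).
\]
Their main result~\cite[Theorem~3.1]{LV} concerns $c$-strongly convex objectives with $L$-Lipschitz gradients and the step sizes $\alpha_t=2/(c(t+1)n)$. It states that
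\begin{equation}\label{eq:LV}
\min_{t=1,\ldots,T}\E[S(x_t)]-S(x_*)\;\le\;\frac{4}{c(T+1)}\left(\hG^2+L\Theta\hG\right),
\end{equation}
where $\Theta$ bounds the diameter of $\X$ and $\hG^2$ bounds the second moment of the stochastic gradients.

\subsection{A quick overview of related analyses}

The proof in~\cite{LV} treats an iteration as one large step. By a multi-point version of the Intermediate Value Theorem (IVT), the contribution of each block of steps is represented by the gradient at a random convex combination of intermediate points. This gradient is then compared with the one at $x_t$ through Lipschitz continuity. The non-smooth case receives a second, longer proof. Tran and Vicente~\cite{TV} recently analyzed a block coordinate extension without the IVT. They also rely on Lipschitz gradients, and their $\mathcal{O}(1/T)$ bound is for unconstrained problems and has a different constant.

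SA2GD can also be viewed as an incremental method~\cite{Kib} for a sum of $n$ terms. The basic estimate for one cycle of such a method on convex functions is in Nedi\'c and Bertsekas~\cite[Lemma~2.1]{NB}, and its stochastic version is in Ram, Nedi\'c, and Veeravalli~\cite[Lemma~3.1]{RNV}. Both project after every step. Under strong convexity, an $\mathcal{O}(1/T)$ rate for the squared distance to the solution is given in~\cite{NBrate}. Methods with one proximal step per cycle are studied in~\cite{MKR,LZ}, and~\cite{LZ} bounds the last-iterate gap for non-smooth terms with a strongly convex regularizer. These results do not state~\eqref{eq:LV}, of which we know no proof other than the original one.

\subsection{Contribution of this paper}

We prove~\eqref{eq:LV} with $2$ in place of $4$ and with $c$ in place of $L$ (Theorem~\ref{th:main}). The proof rests on one observation: the progress that strong convexity guarantees for a step on $f^i$ taken at $y$,
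\begin{equation}\label{eq:psi}
\psi^i(y)\;=\;f^i(y)-f^i(x_*)+\frac c2\|y-x_*\|^2,
\end{equation}
is itself a convex function of $y$. Its tangent at $x_t$ therefore bounds the progress of all the steps on $f^i$ in the iteration. This removes the IVT and its auxiliary random points, the second-moment estimate for the aggregated direction, and the comparison of gradients, together with the assumption that they are Lipschitz. The four bounds on the optimality gap in~\cite{LV} then follow from one recursion.

The remaining ingredients are known, and we prove them where they are used. Summing over a cycle follows~\cite{NB,RNV}, where the tangent inequality is applied to $f^i$ rather than $\psi^i$. The final weighted sum, also used in~\cite{LV}, is that of Lacoste-Julien, Schmidt, and Bach~\cite{LSB}. The function~\eqref{eq:psi} itself appears in the non-smooth proof of~\cite{LV}, which uses its continuity (in the IVT) rather than its convexity.

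Section~\ref{sec:example} and the Appendix discuss the assumptions at infeasible points. The proof of Theorem~\ref{th:main} does not depend on them.

\section{The alternating bi-objective optimization algorithm}

Algorithm~\ref{alg} is SA2GD with its two inner loops written as one. We set $i_r=a$ for $0\le r<n_a$ and $i_r=b$ for $n_a\le r<n$, so that
\begin{equation}\label{eq:count}
\sum_{r=0}^{n-1}f^{i_r}\;=\;nS.
\end{equation}
The samples $\xi_t^r$ are independent copies of $\xi$, and $P_\X$ is the orthogonal projection onto $\X$.

\begin{algorithm}[ht]
\caption{SA2GD~\cite{LV}}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} a point $x_0$ and positive step sizes $\{\alpha_t\}$.
\For{$t=0,1,\ldots$}
\State Set $y_{0,t}=x_t$.
\For{$r=0,\ldots,n-1$}
\State Set $g_{r,t}=g^{i_r}(y_{r,t},\xi_t^r)$ and $y_{r+1,t}=y_{r,t}-\alpha_tg_{r,t}$.
\EndFor
\State Set $x_{t+1}=P_\X(y_{n,t})$.
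\EndFor
\end{algorithmic}
\end{algorithm}

The intermediate points $y_{r,t}$, $r<n$, need not be feasible. We denote by $\Y$ any set that contains $\X$ and these points, for instance $\mathbb{R}^d$.

\section{Convergence analysis}

We begin with the setting of~\eqref{eq:LV} and then read the other cases off the same proof. For $t\ge1$ we have $x_t\in\X$, and we write
\[
\Delta_t=\E[S(x_t)]-S(x_*),\qquad D_t=\E\|x_t-x_*\|^2,\qquad \eta_t=n\alpha_t.
\]

\subsection{The smooth and strongly convex case}\label{sec:smooth}

The assumptions of~\cite{LV} are written for points of $\X$, but are applied at the intermediate points too; see (4), (8), and (21) there. Some such extension is necessary (Section~\ref{sec:example}), so we make it explicit.

\begin{assumption}\label{as:bounded}
\textbf{(Bounded feasible region)} The diameter of $\X$ is at most $\Theta$, where $\Theta>0$.
\end{assumption}

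\begin{assumption}\label{as:sc}
\textbf{(Strong convexity)} There is a $c>0$ such that, for $i\in\{a,b\}$,
\[
f^i(z)\;\ge\;f^i(y)+\nabla f^i(y)^\top(z-y)+\frac c2\|z-y\|^2,\quad\forall y,z\in\Y.
\]
\end{assumption}

\begin{assumption}\label{as:grad}
For $i\in\{a,b\}$, $t\ge1$, and $0\le r<n$:
\begin{enumerate}
\item[(a)] \textbf{(Unbiasedness)} $\E_\xi[g^i(y,\xi)]=\nabla f^i(y)$ for $y\in\Y$.
\item[(b)] \textbf{(Bounded moments)} $\|\nabla f^i(x_t)\|\le\hG$ and $\E\|g_{r,t}\|^2\le\hG^2$.
\end{enumerate}
\end{assumption}

In~\cite{LV} one has $\hG^2=G+\bar GM_\nabla$, where $\E_\xi\|g^i(x,\xi)\|^2\le G+\bar G\|\nabla f^i(x)\|^2$ and $\|\nabla f^i(x)\|^2\le M_\nabla$. The first bound in~(b) then follows from Jensen's inequality, and the second is the expectation of~\cite[(4)]{LV}.

\begin{theorem}\label{th:main}
\textbf{(Rate of SA2GD under strong convexity)} Under Assumptions~\ref{as:bounded}--\ref{as:grad}, SA2GD with $\alpha_t=\frac{2}{c(t+1)n}$ satisfies, for every $T\ge1$,
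\[
\min_{t=1,\ldots,T}\E[S(x_t)]-S(x_*)\;\le\;\frac{2}{c(T+1)}\left(\hG^2+c\Theta\hG\right).
\]
\end{theorem}

\begin{proof}
Let $K=\hG+c\Theta$. Fix $t\ge1$ and abbreviate $y_r=y_{r,t}$ and $g_r=g_{r,t}$.

\medskip
\noindent\textbf{Part I: The tangent inequality.} For every $y\in\Y$,
\begin{equation}\label{eq:tangent}
\nabla f^i(y)^\top(y-x_*)\;\ge\;\psi^i(y)\;\ge\;\psi^i(x_t)-K\|y-x_t\|.
\end{equation}
The first inequality is Assumption~\ref{as:sc} with $z=x_*$. The second holds because $\psi^i$, like each of its terms, lies above its tangent at $x_t$, and the slope $\nabla f^i(x_t)+c(x_t-x_*)$ has norm at most $K$. Since $\E\|y_r-x_t\|\le\alpha_t\sum_{j<r}\E\|g_j\|\le r\alpha_t\hG$, we obtain
\begin{equation}\label{eq:progress}
\E[\nabla f^{i_r}(y_r)^\top(y_r-x_*)]\;\ge\;\E[\psi^{i_r}(x_t)]-r\alpha_t\hG K.
\end{equation}

\noindent\textbf{Part II: Summing over the steps.} Expand $\|y_r-\alpha_tg_r-x_*\|^2$. The sample $\xi_t^r$ is independent of $y_r$, so Assumption~\ref{as:grad}, inequality~\eqref{eq:progress}, and $\hG\le K$ give
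\[
\E\|y_{r+1}-x_*\|^2\;\le\;\E\|y_r-x_*\|^2-2\alpha_t\E[\psi^{i_r}(x_t)]+(2r+1)\alpha_t^2\hG K.
\]
Sum over $r=0,\ldots,n-1$, using~\eqref{eq:count} and $\sum_r(2r+1)=n^2$. As the projection does not increase the distance to $x_*$,
\begin{equation}\label{eq:rec}
D_{t+1}\;\le\;(1-c\eta_t)D_t-2\eta_t\Delta_t+\eta_t^2\hG K.
\end{equation}

\noindent\textbf{Part III: Summing over the iterations.} Multiply~\eqref{eq:rec} by $t/(2\eta_t)$, where $\eta_t=2/(c(t+1))$, to get
\begin{equation}\label{eq:tele}
t\Delta_t\;\le\;\frac c4\Big((t-1)t\,D_t-t(t+1)D_{t+1}\Big)+\frac{\hG K}{c}.
\end{equation}
Hence $\sum_{t=1}^Tt\Delta_t\le T\hG K/c$, and we divide by $\sum_{t=1}^Tt=T(T+1)/2$.
\end{proof}

Theorem~\ref{th:main} implies~\eqref{eq:LV}. Indeed, if $\X$ contains two distinct points $x$ and $z$, then $c\|x-z\|^2\le(\nabla f^i(x)-\nabla f^i(z))^\top(x-z)\le L\|x-z\|^2$, so $c\le L$. If $\X$ is a single point, the gap is zero.

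One may prefer to extend to $\Y$ the Lipschitz continuity of the gradients instead of strong convexity, as the smooth proof in~\cite{LV} does. Only the derivation of~\eqref{eq:progress} changes.

\begin{corollary}\label{cor:smooth}
Suppose that Assumptions~\ref{as:bounded} and~\ref{as:grad} hold, that Assumption~\ref{as:sc} holds only on $\X$, and that both gradients are $L$-Lipschitz on $\Y$. Then Theorem~\ref{th:main} holds with $L\Theta\hG$ in place of $c\Theta\hG$. In particular,~\eqref{eq:LV} holds.
\end{corollary}

\begin{proof}
Since $\nabla f^i(x_t)^\top(x_t-x_*)\ge\psi^i(x_t)$, splitting $y-x_*=(x_t-x_*)+(y-x_t)$ gives
\[
\nabla f^i(y)^\top(y-x_*)\;\ge\;\psi^i(x_t)-\big(L\Theta+\|\nabla f^i(y)\|\big)\|y-x_t\|.
\]
We have $\E\|\nabla f^{i_r}(y_r)\|^2\le\E\|g_r\|^2\le\hG^2$ and $\E\|y_r-x_t\|^2\le(r\alpha_t\hG)^2$. The Cauchy--Schwarz inequality thus yields~\eqref{eq:progress} with $K=\hG+L\Theta$, and Parts II and III apply unchanged.
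\end{proof}

In the setting of Theorem~\ref{th:main}, the term $L\Theta\hG$ can even be deleted from~\eqref{eq:LV}.

\begin{corollary}\label{cor:free}
Under the hypotheses of Theorem~\ref{th:main},
\[
\min_{t=1,\ldots,T}\Delta_t\;\le\;\frac{4\hG^2}{c(T+1)}\qquad\text{and}\qquad\E\|x_{T+1}-x_*\|^2\;\le\;\frac{8\hG^2}{c^2(T+1)}.
\]
\end{corollary}

\begin{proof}
As $x_*$ minimizes the $c$-strongly convex function $S$ on $\X$, one has $S(x_t)-S(x_*)\ge\frac c2\|x_t-x_*\|^2$ \cite[Theorem~5.25]{Beck}. Together with Assumption~\ref{as:sc}, this gives $c\|x_t-x_*\|^2\le\nabla S(x_t)^\top(x_t-x_*)\le\hG\|x_t-x_*\|$. So~\eqref{eq:tangent} holds with $K=2\hG$, and both bounds follow by summing~\eqref{eq:tele}.
\end{proof}

\subsection{The non-smooth and strongly convex case}

For non-smooth objectives, let $\nabla f^i(y)$ stand for the subgradient $\E_\xi[g^i(y,\xi)]\in\partial f^i(y)$, and $\nabla S$ for the corresponding weighted sum.

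\begin{theorem}\label{th:nonsmooth}
\textbf{(Rate of SA2GD without smoothness)} With this notation, Theorem~\ref{th:main} and Corollary~\ref{cor:free} hold for non-differentiable objectives.
\end{theorem}

\begin{proof}
Their proofs use $\nabla f^i$ only through Assumptions~\ref{as:sc} and~\ref{as:grad}.
\end{proof}

In this case the constants $\hG$ and $c$ are called $\tilde L$ and $\hat c$ in~\cite{LV}. We obtain the bound $4\tilde L^2/(\hat c(T+1))$. It implies~\cite[Theorem~3.2]{LV}, which has $2\tilde L^2+\hat L\tilde L+\hat c\Theta\tilde L$ in place of $\tilde L^2$, with $\hat L$ a Lipschitz constant of the objectives.

\subsection{The convex case}

For $c=0$, Parts I and II reduce to the argument of~\cite{NB,RNV}. The resulting bound implies~\cite[Corollaries~3.2 and~3.3]{LV}.

\begin{corollary}
\textbf{(Rate of SA2GD under convexity)} Suppose that Assumptions~\ref{as:bounded}--\ref{as:grad} hold with $c=0$, for gradients or subgradients. If $\bar\alpha>0$ and $\alpha_t=\bar\alpha/(n\sqrt t)$ for $t\ge1$, then
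\[
\min_{t=1,\ldots,T}\Delta_t\;\le\;\frac1{\sqrt T}\left(\frac{\Theta^2}{2\bar\alpha}+\bar\alpha\hG^2\right).
\]
\end{corollary}

\begin{proof}
Inequality~\eqref{eq:rec} holds for any step size, now with $K=\hG$, and reads
\[
\Delta_t\;\le\;\frac{\sqrt t}{2\bar\alpha}(D_t-D_{t+1})+\frac{\bar\alpha\hG^2}{2\sqrt t}.
\]
Average over $t=1,\ldots,T$, using $\sum_t\sqrt t\,(D_t-D_{t+1})\le\sum_t(\sqrt t-\sqrt{t-1})D_t\le\Theta^2\sqrt T$ and $\sum_t1/\sqrt t\le2\sqrt T$.
\end{proof}

\section{An example to illustrate the role of the intermediate points}\label{sec:example}

The bound~\eqref{eq:LV} can fail if all of its constants are measured on $\X$ alone. Take $\X=[0,1]\times\{0\}$, $n_a=n_b=1$, exact gradients, and
\[
f^a(u,v)=\tfrac12u^2+\tfrac12(v-1)^2,\qquad f^b(u,v)=\tfrac12u^2+\tfrac12v^2+\max\{0,100v-u\}^2.
\]
On $\X$ the gradients are $(u,-1)$ and $(u,0)$. There we may take $c=L=\Theta=\bar G=1$ and $M_\nabla=G=2$. Then $\hG=2$, $\alpha_t=1/(t+1)$, $x_*=(0,0)$, and the right-hand side of~\eqref{eq:LV} is $24/(T+1)$.

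Suppose that $x_t=(1,0)$ and $t\le49$. At $y_{1,t}=(1-\alpha_t,\alpha_t)$ we have $100v-u\ge1$, and so $\partial_uf^b(y_{1,t})\le-1$. The first coordinate of $y_{2,t}$ is then at least $1$, whence $x_{t+1}=(1,0)$. Starting from $x_0=(1,0)$, we find $\Delta_1=\cdots=\Delta_{50}=1/2>24/51$.

Every proof of~\eqref{eq:LV} must therefore use information outside $\X$. Like~\cite{LV}, we used the moment bound $\hG$ at the intermediate points. The Appendix shows that $M_\nabla$ can be measured on $\X$ alone, provided that $L$ is valid on $\Y$.

\section{Conclusions}

The rates of SA2GD follow from the recursion~\eqref{eq:rec}, and the tangent inequality~\eqref{eq:tangent} gives this recursion for smooth and non-smooth objectives alike. The order of the steps enters only through~\eqref{eq:count}, so the same proof applies to any number of objectives, visited in any prescribed order. It also applies if one projects after every step, since projecting increases neither the distance to $x_*$ nor the distance to $x_t$. For that variant, started in $\X$, one can take $\Y=\X$.

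\appendix
\section{Proposition using a gradient bound on the feasible region only}

The factor of two gained in Corollary~\ref{cor:smooth} is enough to dispense with Assumption~\ref{as:grad}~(b). This goes beyond what the argument in~\cite{LV} establishes.

\begin{proposition}
Suppose that Assumptions~\ref{as:bounded} and~\ref{as:grad}~(a) hold. On $\X$, suppose that both objectives are $c$-strongly convex and $\|\nabla f^i\|^2\le M_\nabla$. On $\Y$, suppose that both gradients are $L$-Lipschitz and $\E_\xi\|g^i(y,\xi)\|^2\le G+\bar G\|\nabla f^i(y)\|^2$, all constants being positive. Then SA2GD with $\alpha_t=\frac2{c(t+1)n}$ satisfies~\eqref{eq:LV} with $\hG^2=G+\bar GM_\nabla$.
\end{proposition}

\begin{proof}
Let $K=\hG+L\Theta$, $\beta=2K/(K+\hG)\in[1,2]$, and $\tau=4\hG K/(c\Theta\sqrt{M_\nabla})$. Strong convexity on $\X$ gives, for all $t\ge1$,
\begin{equation}\label{eq:early}
\Delta_t+\frac c2D_t\;\le\;\E[\nabla S(x_t)^\top(x_t-x_*)]\;\le\;\Theta\sqrt{M_\nabla}\;=\;\frac{4\hG K}{c\tau}.
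\end{equation}
This proves~\eqref{eq:LV} if $T+1\le\tau$. Otherwise, let $m\le T$ be the least positive integer with $m+1\ge\tau$. Then $m=1$ or $m<\tau$. For $t\ge m$, since $\sqrt{\bar GM_\nabla}\le\hG$,
\[
\eta_tL\sqrt{\bar G}\;\le\;\frac{2L\sqrt{\bar G}}{c\tau}\;\le\;\frac{L\Theta}{2K}\;=\;1-\frac1\beta.
\]

Fix such a $t$ and let $\rho_r=(\E\|y_{r,t}-x_t\|^2)^{1/2}$. By Minkowski's inequality,
\[
\E\|g_{r,t}\|^2\;\le\;G+\bar G\big(\sqrt{M_\nabla}+L\rho_r\big)^2\;\le\;\big(\hG+L\sqrt{\bar G}\,\rho_r\big)^2.
\]
If $\E\|g_{j,t}\|^2\le(\beta\hG)^2$ for all $j<r$, then $\rho_r\le\eta_t\beta\hG$, and the last two displays give the same bound for $j=r$. By induction it holds for all $r<n$. The proof of Corollary~\ref{cor:smooth} uses only this half of Assumption~\ref{as:grad}~(b), so it applies at iteration $t$ with $\beta\hG$ in place of $\hG$. Since
\[
\beta\hG(\beta\hG+L\Theta)\;\le\;\beta\hG(\hG+K)\;=\;2\hG K,
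\]
inequality~\eqref{eq:tele} holds for $t\ge m$ with $2\hG K$ in place of $\hG K$. Sum it from $m$ to $T$ and add $\frac{m(m-1)}2\Delta_m$ to both sides. By~\eqref{eq:early} and the choice of $m$,
\begin{align*}
\frac{m(m-1)}2\Delta_m+\sum_{t=m}^Tt\Delta_t
&\;\le\;\frac{m(m-1)}2\Big(\Delta_m+\frac c2D_m\Big)+(T-m+1)\frac{2\hG K}{c}\\
&\;\le\;\frac{2T\hG K}{c}.
\end{align*}
The weights on the left add up to $T(T+1)/2$, which gives~\eqref{eq:LV}.
\end{proof}

\end{document}
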